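# The almost sure invariance principle for the empirical process of U-statistic structure with remainder $(\log n)^{3/2}$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** — For i.i.d. observations and any measurable symmetric kernel of fixed order, we approximate the empirical process of U-statistic structure by integrals of one Kiefer process, simultaneously for all sample sizes, with almost sure error $O((\log n)^{3/2})$. For a certain kernel of order two, no construction has error $o((\log n/\log\log n)^{3/2})$. Thus the exponent $3/2$ is best possible over all kernels.

*Key-words:* U-statistics, empirical process, Kiefer process, almost sure invariance principle.

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ be i.i.d. and let $g$ be a measurable symmetric function of $m$ variables. Write $\mu_n$ for the empirical distribution function of the values $g(X_{i_1},\dots,X_{i_m})$, $1\le i_1<\dots<i_m\le n$, and put $\mu=E\mu_n$. Serfling [19] used $\mu_n$ to treat generalized L-statistics, and Silverman [20] studied its weak convergence.

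Dehling, Denker and Philipp [7] approximated $n(\mu_n-\mu)$ almost surely by a Gaussian process with error $O(n^{1/2-\lambda})$, $\lambda=1/2400$. This extended Kiefer's theorem [10] for $m=1$, where Komlós, Major and Tusnády [12] had obtained $O(\log^2n)$. Applied to the Hoeffding projection, Theorem 1 of Berthet and Mason [4] gives every $\lambda<1/26$. The Hungarian constructions for function classes [11], [17] need regularity in the observation variable, which a general kernel lacks. Related work treats dependent data [21], vector U-statistics in the Euclidean norm [14], and couplings at a fixed sample size [6], [8], [18]. All published rates known to us for an arbitrary kernel are powers of $n$.

We prove the rate $(\log n)^{3/2}$ for every kernel, with an exponential bound whose constant depends only on $m$. We also show that, over all kernels, this rate is optimal up to a factor $(\log\log n)^{3/2}$. We do not remove that factor.

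The proof uses the dyadic scheme of [12], but only in the sample index. Each dyadic step couples an entire Rademacher sum of functions of bounded variation. For this we combine rounds of partial colouring in the spirit of Beck [3], the theorem of Marcus, Spielman and Srivastava [15], and a Gaussian interpolation of the kind used by Bonis [5]. Hypercontractivity makes the errors of different rounds add like independent variables. Comparing a random covariance with its mean is also central to [8]. The determinant argument in Section 4 is familiar from least squares theory [13]. The lower bound uses Riesz products, as Halász [9] did in discrepancy theory.

## 2. NOTATION AND STATEMENT OF RESULTS

We take the $X_i$ uniform on $[0,1]$, which covers observations in any Borel space. A *monotone kernel* of order $m$ is a family of symmetric measurable functions $h_t:[0,1]^m\to[0,1]$, $t\in\mathbb R$, non-decreasing and right-continuous in $t$. The main example is $h_t=1\{g\le t\}$. A non-symmetric $g$, averaged over all orderings of its arguments, gives another. Put
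$$\mu_n(t)=\binom nm^{-1}\sum_{i_1<\dots<i_m\le n}h_t(X_{i_1},\dots,X_{i_m}),\qquad f_t(x)=Eh_t(x,X_2,\dots,X_m),$$
and $\mu(t)=Ef_t(X_1)$.

Let $K$ be a Kiefer process, that is, a centred Gaussian process with $EK(x,n)K(x',n')=(x\wedge x'-xx')(n\wedge n')$. Define
$$\Gamma_n(t)=m\int_0^1f_t(x)\,K(dx,n).$$
This is the approximating process of [7]. Since
$$E(\Gamma_n(t)-\Gamma_n(s))^2\le m^2n|\mu(t)-\mu(s)|,\tag{2.1}$$
we may take $\Gamma_n(t)$ to be a continuous function of $\mu(t)$. The approximation error is
$$\Delta_n=\max_{m\le k\le n}\ \sup_{t\in\mathbb R}\,|k(\mu_k(t)-\mu(t))-\Gamma_k(t)|.$$
The letters $c,C$ denote positive absolute constants, and $C_m$ depends only on $m$. Their values may change from line to line.

**THEOREM 1.** — *For every monotone kernel of order $m$ there is a Kiefer process, on an extension of the probability space, such that for all $n\ge m\vee2$ and $x\ge0$*
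$$P\{\Delta_n>C_m(\log n+x)^{3/2}\}\le e^{-x}.$$
*In particular, $\Delta_n=O((\log n)^{3/2})$ a.s.*

*Remark.* — The theorem sharpens Theorem 1 of [7] and, for symmetric kernels, its Corollary 5. No continuity or non-degeneracy is assumed. For $m=1$ and $h_t(x)=1\{x\le t\}$ it improves the almost sure rate $\log^2n$ of [12].

Theorem 1 will follow from a result on vectors of bounded variation. Let
$$\mathcal V=\Big\{v\in\mathbb R^N:\ |v(1)|+\sum_{t=2}^N|v(t)-v(t-1)|\le1\Big\}.$$

**THEOREM 2.** — *Let $n\ge2$ and let $Y_1,\dots,Y_n$ be i.i.d. centred vectors with values in $\mathcal V$. They can be coupled with i.i.d. centred Gaussian vectors $G_i$ of the same covariance so that, for all $x\ge0$,*
$$P\Big\{\max_{k\le n}\Big\|\sum_{i\le k}(Y_i-G_i)\Big\|_\infty>C(\log(nN)+x)^{3/2}\Big\}\le e^{-x}.$$

Our last result shows that the exponent in Theorem 1 cannot be lowered.

**THEOREM 3.** — *There is a measurable symmetric $g:[0,1]^2\to\mathbb R$ such that, for $h_t=1\{g\le t\}$ and every joint construction of $(X_i)$ and $K$,*
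$$\liminf_{n\to\infty}\Big(\frac{\log\log n}{\log n}\Big)^{3/2}\Delta_n\ge c\quad\text{a.s.}$$

Below, $|\cdot|$ is the Euclidean norm, $e_i$ are coordinate vectors, and $\preceq$ is the positive semidefinite order. *Signs* are independent uniform $\pm1$ variables.

## 3. A COUPLING INEQUALITY FOR RADEMACHER SUMS

**PROPOSITION 4.** — *Let $v_1,\dots,v_k\in\mathcal V$. One can couple signs $\varepsilon_i$ with $Z\sim N(0,\sum v_iv_i^T)$ so that $D=\sum\varepsilon_iv_i-Z$ has the following property. For each $t\le N$ and $y\ge1$ there is an event $\Omega$ with*
$$P(\Omega^c)\le C\log(2k)e^{-cy},\qquad E[e^{\lambda D(t)}1_\Omega]\le e^{C\lambda^2\log(2k)}\quad(|\lambda|\le c/\sqrt y).$$

We need three lemmas.

**LEMMA 5.** — *Let $\phi_1,\dots,\phi_k$ be functions on $[0,1]$ that vanish at $0$ and have variation at most $1$. Let $\alpha_i\ge0$ and $a=\sum\alpha_i$. Then, on $L^2[0,1]$,*
$$\log\det\Big(I+\sum\alpha_i\,\phi_i\otimes\phi_i\Big)\le2\pi\sqrt a.$$

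*Proof.* — The functions $\phi_i(\lfloor ju\rfloor/j)$ lie in a space of dimension $j-1$ and approximate the $\phi_i$ with squared error at most $1/j$. Hence the decreasing eigenvalues of the sum satisfy $\sum_{i\ge j}\lambda_i\le a/j$, so that $\lambda_i\le4a/i^2$. Finally, $\int_0^\infty\log(1+4a/x^2)\,dx=2\pi\sqrt a$. ∎

For a finite family $B$ in $\mathcal V$, let $V_B$ be the matrix with these columns, let $r_1,\dots,r_N\in\mathbb R^B$ be its rows, and put $\Sigma_B=V_BV_B^T$. Join $0,r_1,\dots,r_N$ by segments. Parametrize this path by $\ell^1$ arc length, keeping it constant after its end. This gives $r:[0,|B|]\to\mathbb R^B$. Each coordinate has variation at most $1$, so
$$|r(u)-r(u')|^2\le|u-u'|.\tag{3.1}$$

**LEMMA 6.** — *Every non-empty finite family $A$ in $\mathcal V$ has a subfamily $B$, with $|B|\ge|A|/32$, for which the following hold.*

*(a) $\frac14\Sigma_B\preceq\frac12\Sigma_{A\setminus B}+\Lambda$ for some $\Lambda\succeq0$ with diagonal entries at most $16$.*

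*(b) There are symmetric matrices $Q_0=I,Q_1,\dots$ on $\mathbb R^B$, eventually zero, such that $|Q_le_i|^2\le8^{-l}$ and $|(I-Q_l)r_t|\le C4^l$ for all $l,i,t$. Here $r_t$ are the rows of $V_B$.*

*Proof.* — Let $k=|A|$ and use the path of $A$. Let $\Pi$ be the orthogonal projection onto the span of the $r(16a)$, $1\le a\le k/16$. Then $\operatorname{tr}\Pi\le k/16$, so at least $k/2$ indices have $|\Pi e_i|^2\le1/8$.

By [15, Corollary 1.5], vectors with $\sum u_iu_i^T\preceq I$ and $|u_i|^2\le\delta$ can be split into $p$ classes, each with $\|\sum u_iu_i^T\|\le(p^{-1/2}+\delta^{1/2})^2$. (One reduces to $\sum u_iu_i^T=I$ by adding short vectors.) Apply this to the above vectors $\Pi e_i$ with $p=8$. The largest class $B_0$ has at least $k/16$ elements, and $|(\Pi x)_{B_0}|\le|(\Pi x)_{A\setminus B_0}|$ for every $x$. Hence
$$|x_{B_0}|\le|x_{A\setminus B_0}|+\sqrt2\,|(I-\Pi)x|.$$
Square this and take $x$ in the range of $V_A^T$. We obtain (a) for every $B\subset B_0$, with $\Lambda=V_A(I-\Pi)V_A^T$. The diagonal bound follows from (3.1).

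Now use the path of $B_0$. Put $k_0=|B_0|$, $M=\int_0^{k_0}rr^Tdu$ and $b_l=16^{l+1}$. For $B\subset B_0$, let $M_B$ be the principal submatrix. For $l\ge1$ set
$$Q_l=I-(I+M_B/b_l^2)^{-1}\quad\text{if }b_l\le k_0,\qquad Q_l=0\quad\text{otherwise}.$$
Starting from $B=B_0$, delete an index $i$ whenever $(Q_l)_{ii}>8^{-l}$ for some $l\ge1$, and recompute the $Q_l$.

By Cramer's rule, such a deletion multiplies $\det(I+M_B/b_l^2)$ by $1-(Q_l)_{ii}$. It increases none of the other determinants. By Lemma 5, the logarithm of the $l$-th determinant is initially at most $2\pi k_0/b_l$. So the number of deletions is at most $\sum_{l\ge1}8^l\,2\pi k_0/b_l<k_0/2$. At the end, $|Q_le_i|^2\le(Q_l)_{ii}\le8^{-l}$.

Restrict the path to the final $B$. If $b_l\le k_0$, let $\bar r$ be its average over an interval of length $b_l$ in which it visits $r_t$. Then $|r_t-\bar r|^2\le b_l$ and $b_l\bar r\bar r^T\preceq M_B$. Since $\|(I-Q_l)M_B(I-Q_l)\|\le b_l^2/4$, we get $|(I-Q_l)r_t|\le2\sqrt{b_l}$. If $b_l>k_0$, use $|r_t|^2\le k_0$. ∎

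**LEMMA 7.** — *Suppose that $B$ satisfies (b). Let $\varepsilon$ be a vector of signs and $z$ an independent standard Gaussian vector in $\mathbb R^B$. They can be coupled with a standard Gaussian vector $\zeta$ so that*
$$D_B=V_B\big(\varepsilon+\tfrac12z-\tfrac{\sqrt5}2\zeta\big)$$
*satisfies $E\exp(c|D_B(t)|^{2/3})\le2$ for every $t$.*

*Proof.* — For $0\le a\le1$, let $\varphi$ be the $N(0,9/8-a^2)$ density and put
$$p_a(x)=\tfrac12\varphi(x-a)+\tfrac12\varphi(x+a),\qquad q_a(x)=\frac{a^3}4\int_{-1}^1(1-u^2)\varphi(x-au)\,du.$$
Taking Fourier transforms and using
$$\sin x-x\cos x=\frac{x^3}4\int_{-1}^1(1-u^2)e^{iux}du,$$
we find $\partial_ap_a=-q_a''''$. Also $\varphi(x-au)\le Cp_a(x)$ for $|u|\le1$. Hence the odd function $b_a=q_a'/p_a$ satisfies $|b_a(x)|\le C(1+|x|)$.

Let $\xi_a=\omega+\eta/\sqrt8$, where $\omega$ has i.i.d. coordinates of density $p_a$ and $\eta$ is an independent standard Gaussian vector. Then $\xi_0\sim\frac{\sqrt5}2\zeta$ and $\xi_1\sim\varepsilon+\frac12z$. For smooth compactly supported $F$,
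$$\frac d{da}EF(\xi_a)=\sum_iE[b_a(\omega_i)\,\partial_{e_i}^3F(\xi_a)].$$
With $x_l=Q_le_i$ we have
$$\partial_{e_i}^3=\sum_{l\ge0}\partial_{x_l-x_{l+1}}\big(\partial_{x_l}^2+\partial_{x_l}\partial_{x_{l+1}}+\partial_{x_{l+1}}^2\big).$$
Gaussian integration by parts in $\eta$ replaces each $\partial_x\partial_{x'}$ in the bracket by the factor $8(\langle x,\eta\rangle\langle x',\eta\rangle-\langle x,x'\rangle)$. Thus
$$\frac d{da}EF(\xi_a)=E\langle\nabla F(\xi_a),U_a\rangle,\qquad U_a=\sum_{l,i}b_a(\omega_i)H_{l,i}\,(Q_l-Q_{l+1})e_i.$$
Here $H_{l,i}$ is a quadratic polynomial in $\eta$ with $\|H_{l,i}\|_p\le Cp\,8^{-l}$ for $p\ge2$. The $b_a(\omega_i)$ are independent, centred and uniformly sub-Gaussian. Conditioning on $\eta$ and using Minkowski's inequality, we obtain
$$\|\langle r_t,U_a\rangle\|_p\le Cp^{3/2}\sum_l8^{-l}|(Q_l-Q_{l+1})r_t|\le Cp^{3/2}.$$

The laws of $\xi_a$ solve the continuity equation with the square integrable velocity field $u_a(x)=E[U_a\mid\xi_a=x]$. By the superposition principle [1, Theorem 8.2.1], there is a random absolutely continuous curve with $\Xi_a\sim\xi_a$ and $\dot\Xi_a=u_a(\Xi_a)$. Therefore $\|\langle r_t,\Xi_1-\Xi_0\rangle\|_p\le Cp^{3/2}$ for all $p\ge2$. Put $\zeta=2\Xi_0/\sqrt5$ and draw $(\varepsilon,z)$ conditionally on $\varepsilon+\frac12z=\Xi_1$. ∎

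*Proof of Proposition 4.* — Repeated use of Lemma 6 partitions the vectors into $s\le C\log(2k)$ groups. Number them $B_1,\dots,B_s$ in the reverse order of selection, and write $V_j,\Sigma_j$ for their matrices. Let $\Lambda$ be the sum of the matrices from (a), and put $R_j=\Lambda+\frac12\sum_{i\le j}\Sigma_i$. Then $\Lambda_{tt}\le16s$ and $R_{j-1}\succeq\frac14\Sigma_j$.

Start with $\eta_0\sim N(0,\Lambda)$. Given $\eta_{j-1}\sim N(0,R_{j-1})$, carry out the following steps using conditional distributions and fresh randomness.

1. Write $\eta_{j-1}=\frac12V_jz_j+w_j$, with $z_j$ standard Gaussian and $w_j\sim N(0,R_{j-1}-\frac14\Sigma_j)$ independent of $z_j$.
2. Draw new signs $\varepsilon_{B_j}$. Then draw $\zeta_j$ given $(\varepsilon_{B_j},z_j)$ as in Lemma 7, and call the error $D_j$.
3. Write $\zeta_j=\sqrt{3/5}\,\zeta_j'+\sqrt{2/5}\,\zeta_j''$ with independent standard Gaussian $\zeta_j',\zeta_j''$. Put $\eta_j=w_j+\frac{\sqrt3}2V_j\zeta_j'$.

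By induction, $\eta_j\sim N(0,R_j)$ and $\eta_j,\zeta_1'',\dots,\zeta_j''$ are independent. Moreover,
$$\eta_{j-1}+V_j\varepsilon_{B_j}=\eta_j+2^{-1/2}V_j\zeta_j''+D_j.$$
The vector $\eta_s+2^{-1/2}\sum V_j\zeta_j''$ is Gaussian with covariance $\sum v_iv_i^T+\Lambda$. Split it as $Z+\eta'$ with $\eta'\sim N(0,\Lambda)$. Then
$$D=\eta'-\eta_0+\sum_jD_j.\tag{3.2}$$

We claim that for non-negative functions $F_j$,
$$E\prod_jF_j(D_j)\le\prod_j\|F_j(D_j)\|_8.\tag{3.3}$$
For $\phi\ge0$, let $\psi(w_j,\zeta_j)=E[\phi(\eta_j)\mid w_j,\zeta_j]$. Nelson's inequality [16] says that the Gaussian noise operator with correlation $\varrho$ is a contraction from $L^2$ to $L^{1+\varrho^{-2}}$. Here $\varrho^2=3/5$. So, for fixed $w_j$, the $L^{8/3}$ norm of $\psi$ is at most the $L^2$ norm of $\phi(\eta_j)$. Since $w_j$ is independent of $(D_j,\zeta_j)$, Hölder's inequality gives
$$\big\|E[F_j(D_j)\phi(\eta_j)\mid\eta_{j-1}]\big\|_2\le\|F_j(D_j)\psi\|_2\le\|F_j(D_j)\|_8\,\|\phi(\eta_j)\|_2.$$
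Iterating from $j=s$ down to $1$, by the Markov property, proves (3.3).

Let $\Omega=\{\max_j|D_j(t)|\le y^{3/2}\}$, so that $P(\Omega^c)\le2se^{-cy}$. If $|D_j(t)|\le y^{3/2}$, then $|\lambda D_j(t)|\le|\lambda|\sqrt y\,|D_j(t)|^{2/3}$. From $e^x\le1+x+x^2e^{|x|}$, $ED_j=0$ and Lemma 7 we get
$$E\big[e^{24\lambda D_j(t)}1\{|D_j(t)|\le y^{3/2}\}\big]\le e^{C\lambda^2}\qquad(|\lambda|\le c/\sqrt y).$$
Apply Hölder's inequality to the three terms of (3.2), and use (3.3) for the last one. ∎

## 4. A COMPARISON OF GAUSSIAN VECTORS

Let $\mathcal M$ be the convex hull of $\{vv^T:v\in\mathcal V\}$.

**LEMMA 8.** — *Let $(M_a)$ be a finite family in $\mathcal M$, and put $T=\sum M_a$, $S=T^{1/2}$. There are matrices $L_a$ with*
$$M_a=L_aS+SL_a^T,\qquad\max_t\sum_a|L_a^Te_t|^2\le C\log(2N).$$

*Proof.* — By the minimax theorem, it suffices to bound $\sum_t\rho_t\sum_a|L_a^Te_t|^2$ for each probability vector $\rho$, with the $L_a$ allowed to depend on $\rho$. Averaging $\rho$ with the uniform vector costs a factor $2$, so assume that all $\rho_t>0$.

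Expand each $M_a$ as a convex combination, obtaining $T=\sum c_iv_iv_i^T$ with $c_i>0$. By convexity, it suffices to solve $v_iv_i^T=L_iS+SL_i^T$ with
$$\sum_ic_i\|RL_i\|_{HS}^2\le C\log(2N),\qquad R=\operatorname{diag}(\sqrt{\rho_t}).$$

Put $u_i=Rv_i$ and $\hat T=RTR$. Work on the range of $\hat T$, in an eigenbasis with eigenvalues $\tau_j>0$. The matrix $(W_i)_{jl}=u_{ij}u_{il}/(\tau_j+\tau_l)$ satisfies $W_i\hat T+\hat TW_i=u_iu_i^T$. Hence $L_i=R^{-1}W_iRS$ is a solution, and
$$\|RL_i\|_{HS}^2=\frac12\sum_{j,l}\frac{u_{ij}^2u_{il}^2}{\tau_j+\tau_l}\le\frac12\int_0^\infty\big(u_i^T(\hat T+\lambda)^{-1}u_i\big)^2d\lambda.$$
The function $\lambda\mapsto\lambda u_i^T(\hat T+\lambda)^{-1}u_i$ increases from $0$ to $|u_i|^2\le1$. Let $\lambda_i(\delta)$ be the point where it equals $\delta$, or $\infty$ if there is none. By Fubini's theorem,
$$\sum_ic_i\|RL_i\|_{HS}^2\le\int_0^1\delta\,a(\delta)\,d\delta,\qquad a(\delta)=\sum_i\frac{c_i}{\lambda_i(\delta)}.$$

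Fix $\delta$ and discard the indices with $\lambda_i=\infty$. First,
$$\delta a(\delta)=\sum c_iu_i^T(\hat T+\lambda_i)^{-1}u_i\le N.$$
Next, order the $\lambda_i$ decreasingly. Put $\alpha_i=c_i/\lambda_i$ and $A_i=I+\sum_{l\le i}\alpha_lu_lu_l^T$. Since $A_i\preceq I+\hat T/\lambda_i$, we have $u_i^TA_i^{-1}u_i\ge\delta$. Therefore
$$\det A_{i-1}/\det A_i=1-\alpha_iu_i^TA_i^{-1}u_i\le e^{-\alpha_i\delta}.$$
View the $v_i$ as step functions on $(0,1]$ with steps of lengths $\rho_t$. Lemma 5 then gives $\delta a(\delta)\le2\pi\sqrt{a(\delta)}$. Thus $\delta a(\delta)\le\min(N,4\pi^2/\delta)$, and integration finishes the proof. ∎

For $\sigma\in[0,\infty)^N$, call two covariance matrices *$\sigma$-close* if they belong to centred, jointly Gaussian vectors $Z,Z'$ with $\|Z(t)-Z'(t)\|_2\le\sigma(t)$ for all $t$. By gluing couplings, these bounds add along a chain of matrices.

**LEMMA 9.** — *Let $M_a,M_a'\in\mathcal M$, let $\varepsilon_a$ be signs, and put*
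$$T=\sum(M_a+M_a'),\qquad T_\varepsilon=T+\sum\varepsilon_a(M_a-M_a').$$
*Then $T_\varepsilon$ and $T$ are $\sigma$-close for a function $\sigma$ of the signs satisfying*
$$E\exp\big(c\,\sigma(t)^2/\log(2N)\big)\le2\qquad(t\le N).\tag{4.1}$$

*Proof.* — Apply Lemma 8 to all the $M_a$ and $M_a'$, and put $L=\sum\varepsilon_a(L_a-L_a')$. Then $(S+L)(S+L)^T=T_\varepsilon+LL^T$. For standard Gaussian $\eta$ we can therefore split $(S+L)\eta$ into independent Gaussian vectors with covariances $T_\varepsilon$ and $LL^T$. Comparing the first with $S\eta$ gives $\sigma(t)=2|L^Te_t|$. Now (4.1) is Khintchine's inequality in Hilbert space. ∎

## 5. PROOF OF THEOREM 2

After scaling, assume that $Y_i\in\frac12\mathcal V$, with covariance $\Sigma$. We may also assume that $Y_i$ takes finitely many values. Indeed, one can replace it by conditional expectations on finer and finer finite partitions, and the asserted bound passes to weak limits of couplings. This removes all questions of measurable selection below.

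**A dyadic shuffle.** Put $J=2\lceil\log_2n\rceil$ and let $H\ge J$ be large. Start with i.i.d. copies $Y_i^{(H)}$, $0\le i<2^H$. For $j=H,\dots,1$, obtain $Y^{(j-1)}$ from $Y^{(j)}$ as follows. For each dyadic block $I$ of length $2^j$, with halves $I^-$ and $I^+$, and each $i\in I^-$, draw a sign $\varepsilon_{j,i}$. If it is $-1$, exchange the entries at $i$ and $i+2^{j-1}$.

The final sequence $Y=Y^{(0)}$ is i.i.d. Later exchanges preserve the sums over $I^\pm$, so
$$\delta_I:=\sum_{I^-}Y_i-\sum_{I^+}Y_i=\sum_{i\in I^-}\varepsilon_{j,i}\big(Y_i^{(j)}-Y_{i+2^{j-1}}^{(j)}\big).\tag{5.1}$$
Let $\mathcal F_j$ be generated by $Y^{(H)}$ and the signs of levels above $j$. Given $\mathcal F_j$, (5.1) is a Rademacher sum of vectors in $\mathcal V$. Denote its conditional covariance by $T_I$.

**The conditional covariances.** Fix $I\subset[0,2^J)$ of length $2^j$. For $l\ge j$ and $i\in I$, let $C_l(i)$ consist of the indices congruent to $i$ modulo $2^j$ in the dyadic block of length $2^l$ containing $I$. Define
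$$T(l,l')=\sum_{i\in I^-}\ \operatorname*{average}_{a\in C_l(i),\ b\in C_{l'}(i+2^{j-1})}\big(Y_a^{(l)}-Y_b^{(l')}\big)\big(Y_a^{(l)}-Y_b^{(l')}\big)^T.$$
Thus $T(j,j)=T_I$.

Let $l=j+d$ with $d\ge1$. The sets $C_l(i)$, $i\in I$, are disjoint, and each is a union of pairs $\{a,a+2^{l-1}\}$. The entries of $Y^{(l-1)}$ on $C_{l-1}(i)$ arise by choosing one entry of $Y^{(l)}$ from each pair, using independent signs. Hence, given $\mathcal F_l$, the matrices $2^dT(l,l)$ and $2^dT(l-1,l)$ have the form $T,T_\varepsilon$ of Lemma 9. The matrices $M_a$ there are the averages over $b$. After conditioning also on the signs just used, the same holds for $2^dT(l-1,l)$ and $2^dT(l-1,l-1)$.

Let $\sigma_{I,d}$ and $\sigma_{I,d}'$ be the bounds supplied by Lemma 9, and set them to zero for $j+d>H$. They are $\mathcal F_{j+d-1}$-measurable and satisfy (4.1) conditionally on $\mathcal F_{j+d}$.

Put $\sigma_{I,0}=\|T(H,H)^{1/2}-(2^j\Sigma)^{1/2}\|$. As $H\to\infty$, this is bounded and tends to zero in probability, by the law of large numbers. Choose $H$ so that $E\exp(\sum_I\sigma_{I,0}^2)\le2$. Then $T_I$ and $2^j\Sigma$ are $\sigma_I$-close, where
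$$\sigma_I=\sigma_{I,0}+\sum_{d\ge1}2^{-d/2}(\sigma_{I,d}+\sigma_{I,d}')$$
is $\mathcal F_j$-measurable.

Fix $k\le n$ and $t\le N$, and let $I_j$ be the dyadic block of length $2^j$ containing $k$. For each $d\ge1$, successive conditioning gives
$$E\exp\Big(c\sum_{j\le J}\sigma_{I_j,d}(t)^2/\log(2N)\Big)\le2^J,$$
and likewise for $\sigma'$. By Minkowski's and Jensen's inequalities, the same bound holds for $\sigma_{I_j}$ with a smaller $c$. Hence, for $y\ge1+\log(nN)$,
$$P\Big\{\sum_{j\le J}\sigma_{I_j}(t)^2>Cy^2\Big\}\le e^{-y}.\tag{5.2}$$

**The coupling.** Run the shuffle from the top. At each level $j\le J$, treat the blocks $I\subset[0,2^J)$ independently given the past. Draw the signs in (5.1) together with $Z_I'\sim N(0,T_I)$ by Proposition 4. Then draw $Z_I\sim N(0,2^j\Sigma)$ given $Z_I'$, using the $\sigma_I$-close coupling.

The law of the shuffle is unchanged. The conditional law of $Z_I$ given the past is non-random, so the $Z_I$ are independent. Add an independent $Z_*\sim N(0,2^J\Sigma)$. Inverting the Haar transform gives i.i.d. $G_i\sim N(0,\Sigma)$, $0\le i<2^J$, with total $Z_*$ and block differences $Z_I$. The Haar expansion of $1_{[0,k)}$ yields
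$$\sum_{i<k}(Y_i-G_i)=\frac k{2^J}\Big(\sum_{i<2^J}Y_i-Z_*\Big)+\sum_{j\le J}c_j(Z_{I_j}'-Z_{I_j})+\sum_{j\le J}c_j(\delta_{I_j}-Z_{I_j}'),$$
with $0\le c_j\le\frac12$. We bound the three terms at the coordinate $t$.

The first is sub-Gaussian with an absolute constant, since $k\le2^{J/2}$.

The second is a martingale with conditionally Gaussian increments of variances at most $\sigma_{I_j}(t)^2$. By (5.2) and the exponential supermartingale, its modulus exceeds $Cy^{3/2}$ with probability at most $3e^{-y}$.

For the third, apply Proposition 4 conditionally at each level, with $\lambda=\pm c/\sqrt y$. Outside an event of probability $CJ^2e^{-cy}$, its exponential moment is at most $e^{CJ^2/y}\le e^{Cy}$. So its modulus exceeds $Cy^{3/2}$ with probability at most $CJ^2e^{-cy}$.

Take $y=C(\log(nN)+x)$ and sum over $k$ and $t$. ∎

## 6. PROOF OF THEOREM 1

For given $n\ge2$, choose a grid of at most $Cn$ points of the form $t$, $t-$ or $\pm\infty$, such that every real $t$ lies between grid points $s\le s'$ with $\mu(s')-\mu(s)\le1/n$.

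**The remainder.** Let
$$R_k(t)=k(\mu_k(t)-\mu(t))-m\sum_{i\le k}(f_t(X_i)-\mu(t)).$$
By Hoeffding's decomposition, $R_k(t)/k$ is a linear combination of averaged U-statistics $U_k$ with bounded, completely degenerate kernels of orders $d=2,\dots,m$. The coefficients and the bounds on the kernels depend only on $m$. By [2, Proposition 2.3],
$$P\{|U_k|>C_m(y/k)^{d/2}\}\le C_me^{-y}.$$
Thus $P\{|R_k(t)|>C_my\}\le C_me^{-y}$, the case $y>k$ being trivial.

For $s\le t\le s'$ as above and $k\le n$, monotonicity gives
$$|R_k(t)|\le|R_k(s)|\vee|R_k(s')|+m\sum_{i\le n}(f_{s'}-f_s)(X_i).$$
The last sum has exponential moment at most $e^{e-1}$. A union bound shows that
$$P\Big\{\max_{m\le k\le n}\sup_t|R_k(t)|>C_m(\log n+x)\Big\}\le e^{-x}.\tag{6.1}$$

**The linear part on one block.** On the grid, the vectors $\frac12(f_t(X_i)-\mu(t))$ belong to $\mathcal V$. Apply Theorem 2, drawing the Gaussian vectors conditionally on the data. Then draw $K$ on $[0,1]\times[0,n]$ from its conditional law given that the corresponding integrals equal these vectors.

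Between $s$ and $s'$, the sum $\sum_{i\le k}(f_t(X_i)-\mu(t))$ lies between its value at $s$ minus $1$ and its value at $s'$ plus $1$. By (2.1) and the Sudakov–Fernique and Borell inequalities, the oscillation of $\Gamma_k/m$ between $s$ and $s'$ has a sub-Gaussian tail with absolute constants. Consequently
$$W=\max_{k\le n}\sup_t\Big|\sum_{i\le k}(f_t(X_i)-\mu(t))-\Gamma_k(t)/m\Big|$$
satisfies $P\{W>C(\log n+x)^{3/2}\}\le e^{-x}$.

**Joining the blocks.** Make this construction independently on consecutive blocks of lengths $n_b=2^{2^b}$, $b\ge0$, and concatenate the Kiefer processes. The block errors satisfy $W_b\le C(\log n_b+\xi_b)^{3/2}$, with independent $\xi_b\ge0$ and $Ee^{\xi_b/2}\le2$.

The blocks meeting $\{1,\dots,n\}$ have $n_b\le n^2$, so for them $\sum\log n_b\le4\log n$. For these blocks, with probability at least $1-e^{-x}$,
$$\sum W_b\le C\Big(\sum\log n_b+\sum\xi_b\Big)^{3/2}\le C(\log n+x)^{3/2}.$$
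Together with (6.1), this proves the inequality. Taking $x=2\log n$ and applying the Borel–Cantelli lemma gives the almost sure bound. ∎

## 7. PROOF OF THEOREM 3

We construct a functional of paths that is Lipschitz in the supremum norm on a set of high probability, but detects the third moments of the summands. In this section $\|\cdot\|$ is the supremum norm.

**The kernel.** For $r\ge1$, let $\mathcal J_r$ be the dyadic subintervals of $[2^{-r},2^{1-r})$ of generations $0,\dots,r-1$. Those of generation $r$ are called *leaves*. Let $\xi$ equal each $J\in\mathcal J_r$ with probability $4^{-r}$, and equal $[0,0)$ with the remaining probability $1/3$. Denote its left endpoint, midpoint and right endpoint by $a_1(\xi),a_2(\xi),a_3(\xi)$.

Encode in $X$ a pair $(\xi,\nu)$, with $\nu$ independent of $\xi$ and uniform on $\mathbb Z/7\mathbb Z$. For $d=1,2,3$ put
$$g(X,X')=\begin{cases}2d+a_d(\xi),&\nu-\nu'=d,\\2d+a_d(\xi'),&\nu'-\nu=d,\\0,&\nu=\nu'.\end{cases}$$
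For $0\le t<1$, the function $7(f_{2+t}-2f_{4+t}+f_{6+t})(X)$ differs by a non-random term from $H_\xi(t)$. Here $H_J=1_{J^-}-1_{J^+}$, where $J^\pm$ are the halves of $J$.

Fix a large $r$ and put $p=4^{-r}$. Regard $Y_i=H_{\xi_i}-EH_\xi$ as a function on the $2^r$ leaves. Let $S$ be its random walk, and let $\tilde S$ be the Gaussian walk of the same covariance obtained from $\Gamma$. By (6.1), almost surely and uniformly in $r$,
$$\max_{k\le n}\|S_k-\tilde S_k\|\le C\Delta_n+O(\log n).$$
By the Borel–Cantelli lemma, it suffices to prove that for every coupling and all large $r$,
$$P\Big\{\max_{k\le2^{20r}}\|S_k-\tilde S_k\|<c(r/\log r)^{3/2}\Big\}\le2^{-r}.\tag{7.1}$$

**The functional.** Let $\rho$ be a strictly positive measure on the leaves, of mass $|\rho|$, and let $z$ be a function on them. For $J\in\mathcal J_r$, let $\ell_J(z)$ be half of the $\rho$-average of $z$ on $J^-$ minus half of that on $J^+$. Put $w_J=\rho(J^-)\rho(J^+)/\rho(J)$, $\gamma=(24r\log r)^{-1/2}$, and
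$$\Psi(\rho,z)=\langle\rho,z\rangle-\gamma\sum_Jw_J\sin\ell_J(z).$$
Its gradient in $z$ is the measure $\rho(1+q)$, where
$$q=q(\rho,z)=-\frac\gamma2\sum_J\cos\ell_J(z)\,\frac{\rho(J^+)1_{J^-}-\rho(J^-)1_{J^+}}{\rho(J)}.$$
Under $\rho/|\rho|$, this is a sum of $r$ martingale differences bounded by $\gamma/2$. Fix a smooth compactly supported $\chi$ with $|\chi|\le\frac12$ and $\chi(x)=x$ for $|x|\le\frac14$. Azuma's inequality gives
$$\langle\rho,q\rangle=0,\qquad\langle\rho,|q-\chi(q)|\rangle\le|\rho|r^{-2}.\tag{7.2}$$

Let $R=r^{C_1}$, with $C_1$ a large absolute integer, and set
$$\kappa=R^{10},\qquad L=\lfloor r/(2\log_2\kappa)\rfloor,\qquad s_j=2^{3r}\kappa^{L-j},\qquad n_j=s_j^2/p\quad(1\le j\le L).$$
Thus $L$ is of order $r/\log r$. Given a path $(x_k)_{0\le k\le2n_1}$ of functions on the leaves and a uniform word $\omega\in\{0,1\}^L$, define
$$k_j=\sum_{i\le j}\omega_in_i,\qquad z_j=\frac{x_{k_{j-1}+n_j}-x_{k_{j-1}}}{s_j},\qquad\hat z_j=r^3\chi(z_j/r^3).$$
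Starting from the uniform probability $\rho_0$, put
$$\rho_j=\rho_{j-1}\big(1+(2\omega_j-1)\chi(q(\rho_{j-1},\hat z_j))\big),\qquad F_j=\Psi(\rho_{j-1},\hat z_j),$$
and $\Phi(x)=E_\omega\sum_{j\le L}s_jF_j$. By (7.2), $\frac12\le|\rho_j|\le2$. The ratio of any two atoms of $\rho_j$ is at most $3^L$.

Call $x$ *good* if $\|z_j\|\le r^3/4$ for all $j,\omega$. Good paths form a convex set on which $\hat z_j=z_j$. Consider a walk with independent steps, each distributed as $Y_1$, as its Gaussian counterpart, or equal to zero. Every coordinate of $z_j$ has variance at most $r$. By Bernstein's inequality, such a walk is good with probability at least $1-e^{-r^2}$.

**Derivatives.** As functions of $(\log\rho,z)$, for $|\rho|\le2$, the maps $\Psi(\rho,\hat z)$ and $\log\rho+\log(1\pm\chi(q(\rho,\hat z)))$ have derivatives of orders $1$ to $4$ bounded by $r^C$ in the supremum norms. Indeed, derivatives of a $\rho$-average with respect to $\log\rho$ are joint cumulants, $\|\hat z\|\le r^3$, and each leaf lies in $r$ intervals.

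For large $C_1$, it follows that the derivatives of orders $1$ to $4$ of $F_j$ and $\log\rho_j$, as functions of $(z_1,\dots,z_j)$, are bounded by $R$ for the norm
$$\max_{i\le j}R^{j-i}\|z_i\|.\tag{7.3}$$
This is an induction on $j$. Passing from the norm for $j-1$ to that for $j$ reduces the bounds for $\log\rho_{j-1}$ to $1$, and the chain rule then applies.

Differentiate $\Phi$ at a good path in a direction $D$ with $\max_k\|D_k\|\le1$. By (7.3), the dependence of the $F_j$ on earlier $z_i$ contributes $O(LR^2/\kappa)$. By (7.2), the rest equals, up to $O(L/r^2)$,
$$E_\omega\sum_j\big\langle\rho_{j-1},(1+\chi(q(\rho_{j-1},z_j)))(D_{k_{j-1}+n_j}-D_{k_{j-1}})\big\rangle=2E_\omega\langle\rho_L,D_{k_L}\rangle-2\langle\rho_0,D_0\rangle.$$
The identity follows by averaging over each $\omega_j$ and telescoping. Hence, for good paths,
$$|\Phi(x)-\Phi(x')|\le C\max_k\|x_k-x_k'\|.\tag{7.4}$$

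**The effect of third moments.** Fix $\omega$ and $j$. We compare the expectations of $s_jF_j$ for $S$ and $\tilde S$ by Lindeberg's method, replacing one step at a time and expanding to third order.

Let $N_i=(k_{i-1},k_{i-1}+n_i]$ be the window of $z_i$. If $i\le j$ is the largest index whose window contains a given step $y$, that step has norm (7.3) at most $R^{j-i}\|y\|/s_i$. Both kinds of step satisfy $E\|y\|^4\le C2^rp$. So the fourth-order remainders total $O(L2^rR/s_L)=o(1)$. The first- and second-order terms cancel.

For a trilinear form $T$ of norm at most $1$,
$$ET[Y,Y,Y]=p\sum_JT[H_J,H_J,H_J]+O(pr2^{-r}),\qquad\sum_J|T[H_J,H_J,H_J]|\le r.$$
The first relation uses $\|EH_\xi\|\le rp$. For the second, the $H_J$ of one generation have disjoint supports. So for any numbers $b_J=\pm1$ and signs $\varepsilon_J,\varepsilon_J'$,
$$\sum b_JT[H_J,H_J,H_J]=ET\Big[\sum b_J\varepsilon_J\varepsilon_J'H_J,\ \sum\varepsilon_JH_J,\ \sum\varepsilon_J'H_J\Big]\le1.$$

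The steps outside $N_j$ therefore contribute at most $CrR\sum_{i<j}(R^3/\kappa)^{j-i}=o(1)$. For steps in $N_j$, the terms with a derivative in an earlier $z_i$ contribute $O(rR^2/\kappa)=o(1)$. Since $n_jp=s_j^2$, what remains is, up to $o(1)$, an average over $n_j$ mixed walks of
$$\frac\gamma6\,E\sum_Jw_J\cos\ell_J(z_j)\sum_{J'}\ell_J(H_{J'})^3.\tag{7.5}$$
Here $w_J$ and $\ell_J$ are computed from $\rho_{j-1}$. Paths that are not good contribute $O(r^Ce^{-r^2})$.

Let $\rho$ be the value of $\rho_{j-1}$ when all steps in $N_j$ are set to zero. It is independent of $z_j$. Each earlier window contains $N_j$ or is disjoint from it. So (7.3) gives $\|\log\rho-\log\rho_{j-1}\|\le Rr^3/\kappa$ on good paths. Replacing $\rho_{j-1}$ by $\rho$ thus changes (7.5) by $o(1)$.

Now $\ell_J(H_J)=1$, $|\ell_J(H_{J'})|\le1$, and $\ell_J(H_{J'})=0$ unless $J'\subset J$. Put $\beta_J=\sum_{J'\subsetneq J}\ell_J(H_{J'})^2$. Given $\rho$, we have $E\ell_J(z_j)^2\le1+\beta_J$. Using $\cos x\ge1-x^2/2$, we see that (7.5) is at least
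$$\frac\gamma{12}\,E\sum_Jw_J(1-3\beta_J)-o(1).\tag{7.6}$$

Let $\theta_J=\langle\rho,H_J\rangle/\rho(J)$. The relative entropy of $\rho/|\rho|$ with respect to $\rho_0$ is at most $L\log3$. The chain rule for entropy and Pinsker's inequality give $\sum_J\rho(J)\theta_J^2\le CL$. Hence
$$\sum_Jw_J=\frac14\sum_J\rho(J)(1-\theta_J^2)\ge\frac r8-CL.$$
If $J^*$ is the half of $J$ containing $J'$, then
$$w_J\,\ell_J(H_{J'})^2\le\theta_{J'}^2\,\rho(J')^2\Big(\frac1{\rho(J^*)}-\frac1{\rho(J)}\Big).$$
Summing over the ancestors $J$ of $J'$ telescopes, so $\sum_Jw_J\beta_J\le\sum_{J'}\rho(J')\theta_{J'}^2\le CL$. Since $L=o(r)$, (7.6) is at least $c\gamma r$. Summing over $j$ and averaging over $\omega$, we obtain
$$E\Phi(S)-E\Phi(\tilde S)\ge c\gamma rL\ge c(r/\log r)^{3/2}.\tag{7.7}$$

**Conclusion.** We have $|\Phi|\le2^{4r}$ and $n_1\le2^{9r}$. Evaluate $\Phi$ on the increments of each walk over $2^{10r}$ consecutive stretches of length $2n_1$. For each walk separately, these values are i.i.d.

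By Chebyshev's inequality and the bound for good paths, with probability at least $1-2^{-r}$ both averages lie within $1$ of their expectations and all stretches are good. On this event, (7.4) and (7.7) give
$$\max_{k\le2^{20r}}\|S_k-\tilde S_k\|\ge c(r/\log r)^{3/2}.$$
Only the two marginal laws were used, so (7.1) holds for every coupling. ∎

## REFERENCES

[1] L. AMBROSIO, N. GIGLI, G. SAVARÉ, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[2] M. A. ARCONES, E. GINÉ, Limit theorems for U-processes. *Ann. Probab.*, t. **21**, 1993, p. 1494-1542.

[3] J. BECK, Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica*, t. **1**, 1981, p. 319-325.

[4] P. BERTHET, D. M. MASON, Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes Monogr. Ser.*, t. **51**, 2006, p. 155-172.

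[5] T. BONIS, Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields*, t. **178**, 2020, p. 827-860.

[6] M. D. CATTANEO, R. P. MASINI, W. G. UNDERWOOD, *Higher-order Yurinskii coupling*. arXiv:2611.41795, 2026.

[7] H. DEHLING, M. DENKER, W. PHILIPP, The almost sure invariance principle for the empirical process of U-statistic structure. *Ann. Inst. H. Poincaré Probab. Statist.*, t. **23**, 1987, p. 121-134.

[8] R. ELDAN, D. MIKULINCER, A. ZHAI, The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, t. **48**, 2020, p. 2494-2524.

[9] G. HALÁSZ, On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, vol. 2, Academic Press, 1981, p. 79-94.

[10] J. KIEFER, Skorohod embedding of multivariate RV's, and the sample DF. *Z. Wahrsch. verw. Gebiete*, t. **24**, 1972, p. 1-35.

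[11] V. I. KOLTCHINSKII, Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. *J. Theoret. Probab.*, t. **7**, 1994, p. 73-118.

[12] J. KOMLÓS, P. MAJOR, G. TUSNÁDY, An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. verw. Gebiete*, t. **32**, 1975, p. 111-131.

[13] T. L. LAI, C. Z. WEI, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, t. **10**, 1982, p. 154-166.

[14] W. LI, L. CAI, Q. HU, *Strong Gaussian approximation for U-statistics in high dimensions and beyond*. arXiv:2603.10595, 2026.

[15] A. W. MARCUS, D. A. SPIELMAN, N. SRIVASTAVA, Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, t. **182**, 2015, p. 327-350.

[16] E. NELSON, The free Markoff field. *J. Funct. Anal.*, t. **12**, 1973, p. 211-227.

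[17] E. RIO, Local invariance principles and their application to density estimation. *Probab. Theory Related Fields*, t. **98**, 1994, p. 21-45.

[18] Y. RUAN, *Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions*. arXiv:2611.33258, 2026.

[19] R. SERFLING, Generalized L-, M- and R-statistics. *Ann. Statist.*, t. **12**, 1984, p. 76-86.

[20] B. W. SILVERMAN, Convergence of a class of empirical distribution functions of dependent random variables. *Ann. Probab.*, t. **11**, 1983, p. 745-751.

[21] M. WENDLER, U-processes, U-quantile processes and generalized linear statistics of dependent data. *Stochastic Process. Appl.*, t. **122**, 2012, p. 787-807.
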